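\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Br}{Br}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Recommending with Recommendations at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A new service can avoid collecting personal data by building on the recommendations that its users already receive elsewhere. Durvasula, Wang and Kominers modeled this as a linear bandit problem with $U$ users and horizon $H$. Each user's $b$-dimensional reward parameter is an unknown linear image of a known source parameter, plus a residual in an unknown $k$-dimensional subspace. Their guarantee needs a well-conditioned beta group of users, and it grows as $H^{2/3}$ once exploration is counted. We give an algorithm with total regret $\tO(k\sqrt{UH}+b\sqrt{rH}+bU)$, where $r$ is the joint rank of the source and target tasks. It needs no beta group and no spectral condition, and the users and decision sets may form any sequence fixed in advance. With a matching lower bound, this determines the minimax regret up to logarithmic factors whenever $H/U\ge(b/k)^2$. If decision sets may instead react to past rewards, we show that the leading term becomes $\sqrt{bkUH}$ for $k\ge2$ and long horizons. Thus a conjecture of Hu, Chen, Jin, Li and Wang on multi-task linear bandits holds for adaptive decision sets and fails for oblivious ones. We also obtain a guarantee for many targets and no source. Our results are statistical: the algorithms are not computationally efficient.
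\end{abstract}

\section{Introduction}

A platform that enters a market knows little about its users, and the users may prefer to keep it that way. Durvasula, Wang and Kominers \cite{dwk} proposed that such a platform learn from the recommendations its users get from an established service, the \emph{source}, in order to solve its own recommendation problem, the \emph{target}. The newcomer does not know how the two problems are related. In this paper, we ask how much it must pay to find out.

As a running example, take a podcast app whose users share their music recommendations. Musical taste predicts much of a user's taste in podcasts, through a rule that is common to everyone. This is the \emph{systematic} component. A few traits, such as an appetite for political news, leave no trace in music and have to be learned one user at a time. They form the \emph{idiosyncratic} component. An app that knew the common rule, and knew which $k$ traits were left over, would face a $k$-dimensional problem for each of its $U$ users. Its regret over $H$ requests would be $\tO(k\sqrt{UH})$, which \cite{dwk} calls the \emph{skyline}.

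The algorithm of \cite{dwk} learns this structure from a beta group of $U_0$ users, who alone appear in the first $H_0$ rounds and are served Gaussian arms. Its main theorem bounds the regret after these rounds by the skyline plus an approximation term. For a $b$-dimensional target, that term is of order at least
\[
\frac{H\,b\,U_0}{\sqrt{H_0}\,\sigma_{\min}(M)},
\]
where $M$ stacks the parameters of the beta users. The Gaussian arms can themselves cost order $H_0$, so the resulting guarantee on total regret is at best of order $H^{2/3}$. The guarantee is vacuous if the beta users miss a trait that matters later, as when nobody in the trial cares about politics.

We remove the beta group, the Gaussian arms and the singular values, and prove that the total regret can be made
\[
\tO\big(k\sqrt{UH}+b\sqrt{rH}+bU\big),
\]
where $r$ is the joint rank of the two tasks. The first term is the skyline. The second is the price of learning how the tasks are related, and it does not grow with the number of users. The third is dominated by the first once $H/U\ge(b/k)^2$. We prove that the first two terms are necessary when $U\ge r$, and that with fewer users it is optimal to treat each one separately.

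The main idea is to learn the subspace and the users' positions in it by separate mechanisms. The positions are learned by one regression that pools all users. The subspace is used only to decide which arms are worth trying. It can therefore be redrawn in every round without restarting anything, and it only has to fit the user at hand. The statistical cost of finding such subspaces grows as $\sqrt U$, whereas that of finding the positions grows as $U$.

Our bound assumes that the menus offered to the agent do not react to its past rewards. This assumption cannot be dropped. We construct reactive menus that conceal the subspace and force regret of order $\sqrt{bkUH}$, which is the optimal leading term in that setting.

Section~\ref{sec:prelims} gives the model and reviews earlier work. Section~\ref{sec:main} presents the main theorem, its lower bound and the algorithm. Section~\ref{sec:adaptive} treats adaptive decision sets, Section~\ref{sec:many} treats many targets, and Section~\ref{sec:concl} lists what remains open.

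\section{Preliminaries}\label{sec:prelims}

\subsection{Framework}

We use the one-target model of \cite{dwk}, which we call the \emph{source--target model}. User $u\in[U]$ has hidden data $\theta^u\in\R^n$ with $\norm{\theta^u}\le1$. The source and target are unknown matrices $A\in\R^{a\times n}$ and $B\in\R^{b\times n}$ of full row rank. The agent is given the source parameters $s_u:=A\theta^u$. It is not given the target parameters $w_u:=B\theta^u$, which satisfy $\norm{w_u}\le1$. We write
\[
\kappa:=\frac{\dim(\operatorname{Row}(A)\cap\operatorname{Row}(B))}{b},\qquad k:=(1-\kappa)b,\qquad r:=a+k=\operatorname{rank}\begin{bmatrix}A\\B\end{bmatrix}.
\]
Since $B$ has full row rank, this model always has $r\ge b$.

In round $h\in[H]$ the agent sees a \emph{context}, consisting of a user $u_h$ and a finite nonempty set $\mc A_h$ of arms in the unit ball of $\R^b$. It pulls $x_h\in\mc A_h$ and observes $X_h=\ip{x_h,w_{u_h}}+\eta_h$, where the $\eta_h$ are independent, centered and $1$-subgaussian. The regret is
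\[
R_H:=\E\sum_{h=1}^H\Big(\max_{x\in\mc A_h}\ip{x,w_{u_h}}-\ip{x_h,w_{u_h}}\Big).
\]
Contexts are \emph{oblivious} if the whole sequence is fixed before play, as in the analysis of \cite{dwk}. It may depend on all the parameters, and is revealed one round at a time. Contexts are \emph{adaptive} if they may also depend on past arms and rewards. Our bounds do not involve $|\mc A_h|$, so they extend to compact decision sets by discretization.

Our upper bounds use only two properties of the model.
\begin{itemize}
\item[(A1)] There are an unknown matrix $D\in\R^{b\times a}$ and an unknown $k$-dimensional subspace $V\subseteq\R^b$ such that $w_u\in Ds_u+V$ for all $u$.
\item[(A2)] All $w_u$ lie in a known set $\mc C$, and $\norm w\le\sqrt b$ and $|\ip{x,w}|\le1$ for every $w\in\mc C$ and every arm $x$.
\end{itemize}
Property (A1) is the systematic--idiosyncratic decomposition of \cite{dwk}: take $D=BA^+$ and $V=B\operatorname{Null}(A)$. For (A2), take $\mc C$ to be the unit ball. When we assume only (A1) and (A2), we allow any $a\ge0$ and still write $r=a+k$. The case $a=0$ is the multi-task linear bandit with a shared representation.

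Throughout, $1\le k\le b$ and $U\le H$, and the agent knows $k$, $U$ and $H$. We put $\Lambda:=\log(2bH)$. The symbols $c$, $C$ and $O(\cdot)$ involve only absolute constants, and $\tO$ also hides powers of $\Lambda$. For $G\succ0$ and a subspace $E$, let $\dist_G^2(w,E):=\min_{v\in E}(w-v)^\top G(w-v)$. The baseline of running LinUCB separately for each user has regret $\tO(b\sqrt{UH})$, even for adaptive contexts \cite{aps,dwk}. All proofs appear in Appendix~\ref{app:proofs}.

\subsection{Related Work}

We translate all bounds into our notation. The multi-task results below concern $a=0$.

\paragraph{Shared Representations with General Decision Sets}
The best guarantee we know for arbitrary decision sets is $\tO(\sqrt{bkUH}+b\sqrt{kH})$, proved by Hu et al.\ \cite{hu} for users who are served in parallel. The known lower bound is $\Omega(k\sqrt{UH}+b\sqrt{kH})$ \cite{yang21,hu}. Hu et al.\ left the gap of $\sqrt{b/k}$ open and conjectured that their upper bound is tight. Theorems~\ref{thm:main} and~\ref{thm:adaptive} show that the answer depends on whether the decision sets are adaptive. For oblivious sets, Theorem~\ref{thm:main} is never worse than their bound when the latter is below $H$, up to logarithms. It gains the full factor $\sqrt{b/k}$ when $U$ and $H/U$ are large.

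\paragraph{Shared Representations with Benign Geometry}
A leading term free of $b$ was known under additional assumptions. These include random decision sets from well-behaved distributions \cite{yang21,cella}, and ellipsoidal decision sets together with diverse users \cite{yang21,yang22,qin}. On the unit ball with diverse users served in parallel, \cite{yang22} obtains $\tO(k\sqrt{UH}+b\sqrt{kH})$, whose second term is smaller than ours. The guarantee of \cite{lin} depends on the conditioning of the parameter matrix.

\paragraph{Lifelong Learning without Diversity}
Duong, Wang and Zhang \cite{duong24,duong26} removed the diversity assumption for users who arrive one after another, have parameters of norm bounded below, and share an ellipsoidal decision set. Their latest bound is $\tO(k\sqrt{UH}+bH^{2/3}+b^2U+kH/U)$. They ask whether the gap to the lower bound can be closed and the ellipsoid assumption removed. Theorem~\ref{thm:main} gives $\tO(k\sqrt{UH}+b^{3/2}\sqrt H+bU)$ for arbitrary decision sets and arrival orders. This is at least as good whenever $H\ge b^3$, which their bound needs in order to be nontrivial. However, the algorithm of \cite{duong26} runs in polynomial time and ours does not. Online selection from a net of subspaces already appears in \cite{duong24}.

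\paragraph{Adaptive Decision Sets}
Jin \cite{jin} separates adaptive from oblivious decision sets in a single linear bandit with few arms per round. Our separation places no limit on the number of arms, a regime in which a single bandit has the same rate in both settings up to logarithms. Our construction is in the spirit of the uninformative prices that stall Bayesian learning in \cite{hkz}.

\paragraph{Tools}
Elimination in levels, as a way to preserve independence, is due to Auer \cite{auer}; see also \cite{chu}. Combining online regression with exploration from a design follows \cite{fr,fgmz}, and Lemma~\ref{lem:design} adapts the log-determinant argument of \cite{kw}. Multiplying two independent estimates to remove noise bias is a standard device, used for subspace estimation in \cite{kong}. The proof of Lemma~\ref{lem:track} uses the be-the-leader inequality \cite{kv} and the control of selection bias by relative entropy \cite{catoni,rz,xr}. To our knowledge, that lemma and its use for exploration are new.

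\section{One Target, One Source, Users in Any Order}\label{sec:main}

In this section, contexts are oblivious. We first state the regret bound and its optimality, and then build the algorithm.

\begin{theorem}[Main Regret Bound]\label{thm:main}
Under (A1) and (A2), for every oblivious sequence of contexts, Algorithm~\ref{alg:main} satisfies
\[
R_H\le C\Lambda^2\Big(k\sqrt{UH}+b\sqrt{rH}+k^{1/2}b^{3/4}U^{1/4}\sqrt H+bU\Big).
\]
The third term is at most $k\sqrt{UH}+b^{3/2}\sqrt H$. Hence, in the source--target model,
\[
R_H\le C\Lambda^2\Big(\underbrace{(1-\kappa)b\sqrt{UH}}_{\text{skyline}}+\underbrace{b\sqrt{rH}}_{\text{relating the tasks}}+\,bU\Big).
\]
\end{theorem}

\begin{theorem}[Minimax Regret]\label{thm:lower}
Let $1\le k\le b\le r$. For every agent there is an instance of the source--target model with these dimensions, Gaussian noise and oblivious contexts on which
\[
R_H\ge c\min\Big\{H,\ (1-\kappa)b\sqrt{UH}+b\sqrt{\min\{r,U\}H}\Big\}.
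\]
If $H/U\ge(1-\kappa)^{-2}$, this is the minimax regret up to a factor $O(\Lambda^2)$.
\end{theorem}

The lower bound is a standard hypercube argument. The work lies in the upper bound.

\paragraph{Passing to a Finite Model}
The agent adds its own independent $\mc N(0,1)$ noise to each reward $X_h$ and uses only the result $Y_h$. It also starts each least-squares estimate from a tiny random vector. These two steps let us ignore discretization error and ridge bias. More precisely, Appendix~\ref{app:round} constructs finite sets $\mc D$ of matrices, $\mc V$ of $k$-dimensional subspaces and $\mc W$ of parameter matrices, with
\begin{equation}\label{eq:sizes}
\log|\mc D|=O(ab\Lambda),\qquad\log|\mc V|=O(bk\Lambda),\qquad\log|\mc W|=O((kU+br)\Lambda).
\end{equation}
It shows that, at a cost of $O(1)$ in regret, we may analyze a \emph{rounded experiment}. In that experiment $[w_1\cdots w_U]\in\mc W$, property (A1) holds with a pair $(D^\circ,V^\circ)\in\mc D\times\mc V$, and the least-squares estimates below are unbiased.

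\paragraph{Levels}
The algorithm has levels $\ell=1,\dots,L$ with accuracies $\epsilon_\ell:=2^{1-\ell}$. Each round enters level $1$ with its full decision set. A level either pulls an arm, which ends the round, or discards some arms and hands the round to the next level. \emph{Each level learns only from its own pulls.} These pulls are of two kinds: \emph{audits}, which learn the subspace, and \emph{probes}, which learn the rewards. The parameters are
\begin{gather*}
N:=\lceil H/U\rceil,\qquad\Delta:=k\sqrt{bU}+br,\qquad\rho:=\sqrt{k(kU+br)/H},\qquad\lambda:=1/(bH^4),\\
p_\ell:=\min\{1,\rho/\epsilon_\ell\},\qquad\omega_\ell:=\min\big\{1,\epsilon_\ell\sqrt{bU/(N\Delta)}\big\},\qquad\beta:=6+\sqrt{U/b}.
\end{gather*}
The last level $L$ is the first with $p_L=1$, so $L\le2+\log_2H$. We now describe one level and drop the index $\ell$.

\paragraph{Learning the Subspace from Audits}
For each user, cut the rounds that reach the level into consecutive \emph{blocks} of $N$ rounds, the last possibly shorter. There are at most $U+H/N\le2U$ blocks. Each block keeps two separate least-squares estimates $\widehat w^j=(G^j)^{-1}g^j$, $j\in\{1,2\}$, started from $G^j=\lambda I$ and independent $g^j\sim\mc N(0,\lambda I)$.

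If some available arm $x$ and index $j$ satisfy $x^\top(G^j)^{-1}x>\omega$, the round is an audit. The agent takes the first such pair in a fixed order, pulls $x$, and adds $xx^\top$ to $G^j$ and $Yx$ to $g^j$. This rule never looks at a reward. The resulting estimates are generally too noisy to choose arms with, and become useful only when pooled across users.

Number the level's other rounds $t=1,2,\dots$. In round $t$, with user $u$, use the current block to define
\[
G_t:=\big((G^1)^{-1}+(G^2)^{-1}\big)^{-1},\qquad F_t(D,V):=\dist_{G_t}^2(w_u-Ds_u,V).
\]
Every available arm satisfies $x^\top G_t^{-1}x\le2\omega$. The loss $F_t$ measures how badly the pair $(D,V)$ fits the current user, and it vanishes at $(D^\circ,V^\circ)$. Let $P_t^V$ be the orthogonal projector onto $G_t^{1/2}V$. The agent estimates $F_t$ by
\begin{equation}\label{eq:Fhat}
\widehat F_t(D,V):=\big\langle G_t^{1/2}(\widehat w^1-Ds_u),\ (I-P_t^V)G_t^{1/2}(\widehat w^2-Ds_u)\big\rangle.
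\end{equation}
For a distribution $q$ on $\mc D\times\mc V$, write $q^{\mc V}$ for its second marginal and $\ip{q,f}$ for the mean of $f$ under $q$. The agent draws $(D_t,V_t)$ from
\begin{equation}\label{eq:q}
q_t:=\argmin_q\Big\{\frac1N\sum_{i\le t}\ip{q,\widehat F_i}+\Psi(q)\Big\},\qquad\Psi(q):=16\KL(q\,\|\,\mathrm{unif})+\beta\KL(q^{\mc V}\,\|\,\mathrm{unif}).
\end{equation}
The sum includes $i=t$, because $\widehat F_t$ is known before the agent acts. The extra penalty on $q^{\mc V}$ is there because the part of $\widehat F_t$ that is quadratic in the noise depends on $V$ but not on $D$.

\begin{lemma}[Subspace Tracking]\label{lem:track}
In the rounded experiment with oblivious contexts, every level satisfies
\[
\E\sum_tF_t(D_t,V_t)\le C\Lambda N\big(k\sqrt{bU}+br\big)=C\Lambda N\Delta.
\]
\end{lemma}

Fitting $k$ coefficients for each user would put $kU$ in place of $k\sqrt{bU}$, and would lead back to the rate $\sqrt{bkUH}$. The difficulty in the proof is that one block's noise enters up to $N$ of the losses $\widehat F_i$, so $q_t$ is correlated with the noise it is being evaluated on.

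\paragraph{Learning the Rewards from Probes}
Give each $W'=[w'_1\cdots w'_U]\in\mc W$ the weight
\begin{equation}\label{eq:weights}
\exp\Big(-\frac18\sum_{\text{earlier probes }h}\big(Y_h-\ip{x_h,w'_{u_h}}\big)^2\Big).
\end{equation}
Let $\bar w_t$ be the weighted average of $w'_u$ for the current user $u$, and let $e_t:=w_u-\bar w_t$ be its error. The following guarantee for exponential weights is standard.

\begin{lemma}[Regression]\label{lem:reg}
In the rounded experiment, even with adaptive contexts, every level satisfies $\E\sum_{\text{probes }t}\ip{x_t,e_t}^2\le32\log|\mc W|$, where $x_t$ is the arm pulled.
\end{lemma}

This controls the error on probed arms, whereas we need to control it on all available arms. In general, that conversion costs a factor $b$. It costs only a factor of order $k$ if the error is close to a known subspace of dimension about $k$.

\begin{lemma}[Design near a Subspace]\label{lem:design}
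Let $G\succ0$, let $\mc A$ be a finite nonempty set with $x^\top G^{-1}x\le2\omega$ for all $x\in\mc A$, and let $E$ be a subspace of dimension $d\ge1$. There is a distribution $\pi$ on $\mc A$ such that, for every $e\in\R^b$,
\[
\max_{x\in\mc A}\ip{x,e}^2\le2d\,\E_{x\sim\pi}\ip{x,e}^2+4\omega\dist_G^2(e,E).
\]
\end{lemma}

The agent applies Lemma~\ref{lem:design} to the available arms, with $G=G_t$ and $E_t:=V_t+\operatorname{span}(D_ts_u-\bar w_t)$, and obtains $\pi_t$. Since $e_t=(w_u-D_ts_u)+(D_ts_u-\bar w_t)$, we have
\begin{equation}\label{eq:link}
\dim E_t\le k+1,\qquad\dist_{G_t}^2(e_t,E_t)\le F_t(D_t,V_t).
\end{equation}
With probability $p$ the round is a probe, and the agent pulls $x\sim\pi_t$. Otherwise it passes to the next level those arms whose predicted reward $\ip{x,\bar w_t}$ is within $2\epsilon$ of the best prediction. Algorithm~\ref{alg:main} in Appendix~\ref{app:code} collects these steps.

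\section{One Target, One Source, Adaptive Decision Sets}\label{sec:adaptive}

Suppose that the podcast app receives its shortlists from an upstream system that reacts to users' ratings. The audited arms can then depend on the audit noise, and the proof of Lemma~\ref{lem:track} breaks down. The next result shows that no algorithm can recover the skyline in this setting.

\begin{theorem}[Adaptive Contexts]\label{thm:adaptive}
\leavevmode
\begin{enumerate}
\item[(i)] Let $2\le k\le b\le r$ and $H=NU$ for an integer $N\ge200\,bkU$. For every agent there is an instance of the source--target model with Gaussian noise, round-robin users and adaptive decision sets on which
\[
R_H\ge\tfrac1{80}\sqrt{bkUH}.
\]
The same holds for $2\le k\le b$ under (A1) with $a=0$ and $\norm{w_u}\le1$.
\item[(ii)] Under (A1) and (A2), some agent has $R_H\le C\Lambda^2(\sqrt{bkUH}+b\sqrt{rH})$ for all adaptive contexts.
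\end{enumerate}
\end{theorem}

Part (ii) is essentially the bound of \cite{hu} with a source added. Part (i) is the new statement. Together with Theorem~\ref{thm:lower} and the LinUCB baseline, they show that the adaptive minimax regret of the source--target model is $\sqrt{bkUH}+b\sqrt{\min\{r,U\}H}$ up to logarithms, in the range of (i). So, with many users, source recommendations improve on the baseline by a factor $1-\kappa$ for oblivious decision sets, but only by $\sqrt{1-\kappa}$ for adaptive ones.

In the construction, $V$ is one of $\lfloor b/k\rfloor$ orthogonal subspaces. For each candidate subspace, the environment computes the posterior mean of the user's parameter, and it offers only arms orthogonal to all these means. Every hypothesis then predicts reward zero for every arm, so the rewards say almost nothing about which hypothesis is true. Each user's menu depends only on that user's own history. The bound therefore also holds in the parallel protocol of \cite{hu}, and confirms their conjecture for adaptive decision sets in this range.

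\section{No Sources, Many Targets, Users in Any Order}\label{sec:many}

The second model of \cite{dwk} has $T$ targets $B_1,\dots,B_T\in\R^{b\times n}$ and no source. Each context also names a target $t$, and the reward parameter is $B_t\theta^u$, of norm at most $1$. It is assumed that $B_t\theta^u=\mc U_t\phi^u$ for unknown matrices $\mc U_t$ and vectors $\phi^u\in\R^r$, where we may take $r\le Tb$. That paper proves a skyline of $\tO(r\sqrt{UH})$ for known task matrices, and evaluates an algorithm for unknown ones by simulation only.

\begin{corollary}[Many Targets]\label{cor:many}
Some agent has, for every oblivious sequence of users, targets and decision sets,
\[
R_H\le C\log^2(2TbH)\Big(r\sqrt{UH}+(Tb)^{3/2}\sqrt H+TbU\Big).
\]
\end{corollary}

This matches that skyline up to logarithms once $U\ge(Tb)^3/r^2$ and $H/U\ge(Tb/r)^2$. No beta group of users or of targets is needed.

\section{Conclusion}\label{sec:concl}

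We determined the minimax regret of recommending with recommendations, up to logarithmic factors, when the average user makes at least $(1-\kappa)^{-2}$ requests. A new service can learn how its task relates to an existing one while serving whoever arrives. In this range, its cost beyond the skyline rate does not depend on the size of its user base. Menus that react to feedback can take away part of this benefit.

Several questions remain. Our algorithm enumerates exponentially large sets, so we report no simulations, and we do not know whether its rate is attainable in polynomial time. The additive term $bU$, which has no counterpart in the bound of \cite{dwk}, can dominate when users make very few requests, and we do not know whether it is necessary. When $r<b$, which happens only outside the source--target model, we have no lower bound matching the third term of Theorem~\ref{thm:main}. Finally, Theorem~\ref{thm:adaptive}(i) does not cover $k=1$ or short horizons.

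\appendix
\section*{Supplementary Material}

\section{Deferred Proofs}\label{app:proofs}

\subsection{The Rounded Experiment}\label{app:round}

Let $S=[s_1\cdots s_U]$ and $W=[w_1\cdots w_U]$. Property (A1) depends on $S$ only through its row space. The agent may therefore replace $S$ by a matrix with orthonormal rows and the same row space, which does not increase $a$. Then $\norm{s_u}\le1$. The matrix
\[
W-(WS^\top)S=(W-DS)(I-S^\top S)
\]
has its columns in $V$, so we may take $D=WS^\top$. Identify $V$ with a $b\times k$ matrix with orthonormal columns. Since $\norm W_F\le\sqrt{bU}$, we obtain
\[
w_u=Ds_u+V\psi_u,\qquad\norm D_F\le\sqrt{bU},\qquad\norm{\psi_u}\le\sqrt{bU}.
\]

Let $\delta:=1/(3H^2\sqrt{bU})$. Take maximal $\delta$-separated subsets, in the Frobenius or Euclidean norm, of the ranges of $D$, $V$ and $\psi_u$. The first two are $\mc D$ and $\mc V$. Rounding each factor to its net gives vectors $w_u^\circ=D^\circ s_u+V^\circ\psi_u^\circ$ with $\norm{w_u^\circ-w_u}\le H^{-2}$. Let $\mc W$ consist of the roundings of all $W$ allowed by (A1) and (A2). The usual volume bound gives \eqref{eq:sizes}. Every column $w'$ of a member of $\mc W$ satisfies $\norm{w'}\le2\sqrt b$ and $|\ip{x,w'}|\le2$ for all arms $x$.

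The rounded experiment differs from the real one only in the means of the agent's private Gaussians. The noise added to $X_h$ has mean $\ip{x_h,w_{u_h}^\circ-w_{u_h}}$, and each initial vector $g^j$ in a block of user $u$ has mean $\lambda w_u^\circ$. Thus, in the rounded experiment,
\begin{equation}\label{eq:noise}
Y_h=\ip{x_h,w_{u_h}^\circ}+\zeta_h,\qquad\E e^{\tau\zeta_h}\le e^{\tau^2}\quad(\tau\in\R),
\end{equation}
where $\zeta_h$ is centered and independent of the past and of $x_h$.

There are at most $4UL$ initial vectors. By the chain rule, the relative entropy between the two experiments is at most
\[
H\cdot\tfrac12H^{-4}+4UL\cdot2b\lambda=O(H^{-2}).
\]
By Pinsker's inequality, their total variation distance is $O(1/H)$. The sum defining the regret lies in $[0,2H]$, and it changes by at most $2/H$ when each $w_u$ is replaced by $w_u^\circ$. So $R_H$ is within $O(1)$ of the regret in the rounded experiment, measured with the parameters $w_u^\circ$. This argument also applies to adaptive contexts.

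In the proofs of Lemmas~\ref{lem:track} and~\ref{lem:reg} and of the upper bounds, we work in the rounded experiment and write $w_u$ for $w_u^\circ$.

\subsection{Proof of Lemma~\ref{lem:track}}

The proof has three parts. We fix the design and describe the noise, bound the correlation between $q_t$ and that noise, and then sum over rounds.

\paragraph{The noise.}
Give each level its own independent copy of the sequence $(\zeta_h)$ and its own random seeds. This does not change the law of the process, because exactly one level pulls in each round and that level is determined before the noise is drawn. Contexts are oblivious, and each level uses only its own pulls. By induction, the sequence of users and arm sets that reaches level $\ell$ is therefore a function of the randomness of the levels below $\ell$. Condition on that randomness.

The blocks, the audit rounds, the audited arms and the matrices $G_t$ of level $\ell$ are now deterministic, and so are the functions $F_t$. Within a block the user is fixed and $G_t$ is nondecreasing, so
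\begin{equation}\label{eq:mono}
F_i\le F_t\quad\text{whenever $i\le t$ lie in the same block.}
\end{equation}

In round $t$, with user $u$, let $\xi_t^j:=G_t^{1/2}(\widehat w^j-w_u)$. Then
\[
\xi_t^j=G_t^{1/2}(G^j)^{-1}\Big(\sqrt\lambda\,\gamma^j+\sum_h\zeta_hx_h\Big),
\]
where $\gamma^j\sim\mc N(0,I)$ comes from the initialization and the sum runs over the block's audits so far with index $j$. Different pairs (block, $j$) involve independent noise. By \eqref{eq:noise} and $(G^j)^{-1}\preceq G_t^{-1}$, every $v\in\R^b$ satisfies
\begin{equation}\label{eq:subg}
\E\exp\ip{v,\xi_t^j}\le\exp\big(v^\top G_t^{1/2}(G^j)^{-1}G_t^{1/2}v\big)\le\exp\norm v^2.
\end{equation}

Put $v_t(D,V):=(I-P_t^V)G_t^{1/2}(w_u-Ds_u)$, so that $F_t=\norm{v_t}^2$. Expanding \eqref{eq:Fhat} gives
\[
\widehat F_t=F_t+Z_t'+Z_t''+\ip{\xi_t^1,\xi_t^2},\qquad Z_t':=\ip{v_t,\xi_t^1+\xi_t^2},\qquad Z_t'':=-\ip{\xi_t^1,P_t^V\xi_t^2}.
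\]
The last term of $\widehat F_t$ does not depend on $(D,V)$. So, with $Z_t:=Z_t'+Z_t''$, the distribution $q_t$ minimizes
\[
J_t(q):=\Psi(q)+\frac1N\sum_{i\le t}\ip{q,F_i+Z_i}.
\]
Note that $Z_t''$ depends on $(D,V)$ only through $V$. For each fixed $(D,V)$, we have $\E Z_t=0$ and
\begin{equation}\label{eq:mgf}
\E e^{\tau Z_t'}\le e^{2\tau^2F_t}\quad(\tau\in\R),\qquad\E e^{\tau Z_t''}\le e^{4k\tau^2}\quad(|\tau|\le1/3).
\end{equation}
The first bound follows from \eqref{eq:subg} and the independence of $\xi_t^1$ and $\xi_t^2$. For the second, write $P=P_t^V$, let $\gamma\sim\mc N(0,I)$ be independent of everything else, and use \eqref{eq:subg} twice:
\[
\E e^{\tau Z_t''}\le\E e^{\tau^2\norm{P\xi_t^1}^2}=\E e^{\sqrt2\tau\ip{P\gamma,\xi_t^1}}\le\E e^{2\tau^2\norm{P\gamma}^2}=(1-4\tau^2)^{-k/2}\le e^{4k\tau^2}.
\]

\paragraph{The correlation.}
\begin{claim}
For every $t$, we have $-\E\ip{q_t,Z_t}\le\frac12\E\ip{q_t,F_t}+16k/\beta$.
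\end{claim}

\begin{proof}
Let $\mc I$ be the set of indices $i\le t$ in the block of $t$, so $|\mc I|\le N$. Put $\bar Z:=\frac1N\sum_{i\in\mc I}Z_i$, and let $\tilde q$ minimize $\tilde J(q):=J_t(q)-\ip{q,\bar Z}$. The function $\tilde J$ involves only the deterministic $F_i$ and the noise of other blocks. Hence $\tilde q$ is independent of the noise of this block.

The Bregman divergence of $\Psi$ is
\[
\Br(q,\tilde q)=16\KL(q\,\|\,\tilde q)+\beta\KL(q^{\mc V}\,\|\,\tilde q^{\mc V}).
\]
Entropy has infinite slope at the boundary of the simplex, so $\tilde q$ has full support. First-order optimality then gives $\tilde J(q)-\tilde J(\tilde q)=\Br(q,\tilde q)$ for all $q$. Since $J_t(q_t)\le J_t(\tilde q)$, it follows that $\Br(q_t,\tilde q)\le\ip{\tilde q-q_t,\bar Z}$. The right side is integrable, and $\E\ip{\tilde q,\bar Z}=0$ by independence. Thus $\chi:=\E\Br(q_t,\tilde q)$ is finite and
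\begin{equation}\label{eq:self}
\chi\le-\E\ip{q_t,\bar Z}.
\end{equation}

Fix $i\in\mc I$. We use the Donsker--Varadhan inequality $\ip{q,f}\le\KL(q\,\|\,\tilde q)+\log\ip{\tilde q,e^f}$ twice. First take $q=q_t$ and $f=-Z_i'/8-F_i/32$. Then apply it to the marginals on $\mc V$, with $f=-2Z_i''/\beta-16k/\beta^2$; here $2/\beta\le1/3$. In both cases the logarithm has nonpositive expectation, by Jensen's inequality, independence and \eqref{eq:mgf}. We obtain
\begin{align*}
-\E\ip{q_t,Z_i'}&\le8\,\E\KL(q_t\,\|\,\tilde q)+\tfrac14\E\ip{q_t,F_i},\\
-\E\ip{q_t,Z_i''}&\le\tfrac\beta2\,\E\KL(q_t^{\mc V}\,\|\,\tilde q^{\mc V})+8k/\beta.
\end{align*}
Adding these and using \eqref{eq:mono} gives
\begin{equation}\label{eq:each}
-\E\ip{q_t,Z_i}\le\chi/2+\Gamma,\qquad\Gamma:=\tfrac14\E\ip{q_t,F_t}+8k/\beta.
\end{equation}
Substitute \eqref{eq:each} into \eqref{eq:self}. As $|\mc I|\le N$, we get $\chi\le\chi/2+\Gamma$, so $\chi\le2\Gamma$. Now \eqref{eq:each} with $i=t$ gives $-\E\ip{q_t,Z_t}\le2\Gamma$, which is the claim.
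\end{proof}

\paragraph{The sum.}
We have $\min J_t\ge\min J_{t-1}+\frac1N\ip{q_t,F_t+Z_t}$ and $\min J_0=0$. Sum over $t$, and bound the final minimum by the value at the point mass on $(D^\circ,V^\circ)$. At that pair, $F_t=0$ and $\E Z_t=0$ for every $t$. Hence
\[
\frac1N\sum_t\E\ip{q_t,F_t+Z_t}\le16\log(|\mc D||\mc V|)+\beta\log|\mc V|.
\]
There are at most $H\le NU$ rounds, so the claim yields
\[
\frac1{2N}\sum_t\E\ip{q_t,F_t}\le16\log(|\mc D||\mc V|)+\beta\log|\mc V|+\frac{16kU}\beta.
\]
By \eqref{eq:sizes} and the choice of $\beta$, the right side is $O(\Lambda(br+k\sqrt{bU}))$. Finally, $\E F_t(D_t,V_t)=\E\ip{q_t,F_t}$, and we average over the lower levels. \qed

\subsection{Proof of Lemma~\ref{lem:reg}}

Let $\Phi$ be the sum of the weights \eqref{eq:weights} divided by the weight of the true matrix. Initially $\Phi=|\mc W|$, and always $\Phi\ge1$. Consider a probe of arm $x$ for user $u$, and condition on everything before its reward. Let $\mu$ be the normalized weights, and put $d(W'):=\ip{x,w_u-w'_u}\in[-4,4]$. The probe multiplies $\Phi$ by $\ip{\mu,\exp(-(d^2+2d\zeta)/8)}$. By \eqref{eq:noise}, this factor has conditional mean at most
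\[
\ip{\mu,e^{-d^2/16}}\le1-\tfrac1{32}\ip{\mu,d^2}\le1-\tfrac1{32}\ip{x,e_t}^2.
\]
Here we used $e^{-z}\le1-z/2$ on $[0,1]$, and then $\ip{\mu,d}=\ip{x,e_t}$. By Jensen's inequality, $\log\Phi$ falls by at least $\ip{x,e_t}^2/32$ in conditional expectation. Summing over probes proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:design}}

Change variables by $x\mapsto(2\omega G)^{-1/2}x$ and $e\mapsto(2\omega G)^{1/2}e$, transforming $E$ in the same way as $e$. Inner products are preserved and all arms now have norm at most $1$. The quantity $2\omega\dist_G^2(e,E)$ becomes $e^\top Qe$, where $Q$ is the orthogonal projector onto $E^\perp$. Rotate so that $Q$ projects onto the first $b-d$ coordinates.

Fix $\tau>0$ and write $\Sigma:=\E_{x\sim\pi}xx^\top$. Choose $\pi$ to maximize $\log\det M$, where $M:=\tau I+Q+d\Sigma$. Differentiating toward the point mass at $x$ gives $x^\top M^{-1}x\le\tr(M^{-1}\Sigma)$ for every $x\in\mc A$. Since $(M^{-1})_{ii}\ge1/M_{ii}$,
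\[
d\tr(M^{-1}\Sigma)=b-\tr\big(M^{-1}(\tau I+Q)\big)\le d+\sum_{i\le b-d}\Big(1-\frac{1+\tau}{1+\tau+d\Sigma_{ii}}\Big)\le d+d\tr\Sigma\le2d.
\]
So $x^\top M^{-1}x\le2$, and Cauchy--Schwarz gives
\[
\ip{x,e}^2\le2e^\top Me=2\tau\norm e^2+2e^\top Qe+2d\,e^\top\Sigma e.
\]
Let $\tau\to0$ along a sequence on which the maximizers $\pi$ converge. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Call a round a \emph{miss} at level $\ell$ if that level passes it on although $|\ip{x,e_t}|>\epsilon_\ell$ for some available arm $x$. Suppose a round reaches level $\ell$ with no earlier miss. Then its arm set contains an optimal arm, and every arm in it is within $8\epsilon_\ell$ of optimal. For $\ell=1$ this holds because mean rewards lie in $[-2,2]$. For the inductive step, elimination with errors at most $\epsilon_\ell$ retains the optimal arm, and retains only arms within $4\epsilon_\ell=8\epsilon_{\ell+1}$ of it.

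Charge each round to the first level at which it is an audit, a probe or a miss. Such a level exists because $p_L=1$, and the arm finally pulled is available at that level. Therefore
\begin{equation}\label{eq:charge}
R_H\le O(1)+8\sum_{\ell=1}^L\epsilon_\ell\,\E\big[\mathrm{Audits}_\ell+\mathrm{Probes}_\ell+\mathrm{Misses}_\ell\big].
\end{equation}
We bound the three counts at a fixed level, using $NU\le2H$.

\paragraph{Audits.}
An audit multiplies one determinant $\det G^j$ by more than $1+\omega\ge e^{\omega/2}$. Over a block, each determinant grows by a factor of at most $(1+H/\lambda)^b$. With at most $2U$ blocks, there are $O(\Lambda bU/\omega)$ audits. By the definition of $\omega$,
\[
\epsilon\cdot\mathrm{Audits}=O\big(\Lambda(bU+\sqrt{bH\Delta})\big).
\]

\paragraph{Probes.}
We have $\epsilon\,\E[\mathrm{Probes}]\le\epsilon pH\le\rho H$.

\paragraph{Misses.}
There are none at level $L$. At any other level, $p=\rho/\epsilon$. Given $e_t$ and $\pi_t$, round $t$ is a probe with probability $p$, and its arm is then drawn from $\pi_t$. So Lemma~\ref{lem:reg} gives
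\[
\E\sum_t\E_{x\sim\pi_t}\ip{x,e_t}^2\le\frac{32\log|\mc W|}p.
\]
Combine this with Lemma~\ref{lem:design}, \eqref{eq:link} and Lemma~\ref{lem:track}. With the maximum taken over available arms,
\[
\epsilon\,\E[\mathrm{Misses}]\le\frac1\epsilon\,\E\sum_t\max_x\ip{x,e_t}^2\le\frac{64(k+1)\log|\mc W|}\rho+\frac{4\omega}\epsilon\,C\Lambda N\Delta=O\big(\Lambda(\rho H+\sqrt{bH\Delta})\big).
\]

Since $L=O(\Lambda)$, \eqref{eq:charge} gives $R_H=O(\Lambda^2(\rho H+\sqrt{bH\Delta}+bU))$. The first bound of the theorem now follows from
\[
\rho H\le k\sqrt{UH}+b\sqrt{rH},\qquad\sqrt{bH\Delta}\le k^{1/2}b^{3/4}U^{1/4}\sqrt H+b\sqrt{rH}.
\]
The quantity $k^{1/2}b^{3/4}U^{1/4}$ is the geometric mean of $k\sqrt U$ and $b^{3/2}$. In the source--target model $r\ge b$, so $b^{3/2}\le b\sqrt r$, which gives the second bound. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Independent users.}
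We first run the hypercube argument \cite[Chapter 24]{ls} for $U'\le U$ users whose parameters range freely over the unit ball of a $d$-dimensional space. Give each of them $m:=\lfloor H/U'\rfloor$ rounds, and offer only the zero arm in leftover rounds. Put $d':=\min\{d,\lfloor\sqrt m\rfloor\}$. Use the arms $\{\pm1/\sqrt{d'}\}^{d'}$, standard Gaussian noise, and independent uniform parameters in $\{\pm\frac12\sqrt{d'/m}\}^{d'}$. These parameters have norm at most $1/2$.

Flipping one sign of one user changes the mean reward by $m^{-1/2}$ in $m$ rounds. The two laws thus have relative entropy $1/2$, and total variation distance at most $1/2$. So in each round, each coordinate of the arm has the wrong sign with probability at least $1/4$ under the prior. Each wrong sign costs $m^{-1/2}$. The average regret is at least
\begin{equation}\label{eq:cube}
U'd'\sqrt m/4\ge c\min\{H,d\sqrt{U'H}\}.
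\end{equation}

We now embed this problem in two ways. In both, $n=r$ and $A=[I_a\ 0]$.

\paragraph{The idiosyncratic term.}
Fix a $k$-dimensional subspace $V$. Let $B$ map the last $k$ coordinates isometrically onto $V$, and the first $a$ coordinates onto $V^\perp$. This is possible because $a\ge b-k$. Then $B$ has rank $b$ and the stacked matrix has rank $r$, as required. Taking $\theta^u=(0,\psi_u)$ gives $s_u=0$ and lets $w_u$ be any vector in the unit ball of $V$. So \eqref{eq:cube} applies with $d=k$ and $U'=U$.

\paragraph{The systematic term.}
Let $U'=\min\{r,U\}$. Let $\theta^u$ be the $u$th standard basis vector for $u\le U'$, and zero otherwise. The source parameters do not depend on $B$, and $w_1,\dots,w_{U'}$ are the first $U'$ columns of $B$. So \eqref{eq:cube} applies with $d=b$, provided that $B$ has rank $b$ and its last $k$ columns are independent. These conditions hold for a dense set of matrices. With Gaussian noise and fixed contexts, an agent's regret is continuous in $B$. A small perturbation of the hard instance therefore meets the conditions, keeps $\norm{w_u}\le1$, and preserves the bound up to a constant.

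The larger of the two bounds gives the stated lower bound. If $H/U\ge(1-\kappa)^{-2}$, then $bU\le k\sqrt{UH}$. The matching upper bound comes from Theorem~\ref{thm:main} when $U\ge r$, from the LinUCB baseline when $U<r$, and from $R_H\le2H$. \qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}

\paragraph{Part (i): the construction.}
Let $K:=\lfloor b/k\rfloor$, and fix mutually orthogonal $k$-dimensional subspaces $V_1,\dots,V_K$. Draw $i^*$ uniformly from $[K]$. Then draw the $w_u$ independently from the centered Gaussian on $V_{i^*}$ with covariance $\sigma^2I$, where
\[
\sigma^2:=\frac{(k-1)K}{8N}.
\]
The noise is standard Gaussian and all source parameters are zero. Whenever all $\norm{w_u}\le1$, this is a valid instance with $a=0$. By the first embedding in Appendix~\ref{app:lower}, it is then also an instance of the source--target model. We deal with the norm constraint at the end.

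Every arm will be a unit vector in one of the $V_i$. When user $u$ arrives, define for each $i$ an operator on $V_i$ and a vector in $V_i$ by
\[
C_i:=\Big(\sigma^{-2}I+\sum_hx_hx_h^\top\Big)^{-1},\qquad m_i:=C_i\sum_hX_hx_h.
\]
The sums run over this user's earlier rounds with $x_h\in V_i$. Choose, measurably, orthonormal vectors $f_{i,1},\dots,f_{i,k-1}\in V_i$ orthogonal to $m_i$, and offer
\[
\mc A:=\bigcup_{i\in[K]}\Big\{\frac1{\sqrt{k-1}}\sum_{l=1}^{k-1}z_lf_{i,l}\ :\ z\in\{\pm1\}^{k-1}\Big\}.
\]
This set is a function of past arms and rewards only. So, given the history and $i^*=i$, the vector $w_u$ is Gaussian on $V_i$ with mean $m_i$ and covariance $C_i$. Every offered arm is orthogonal to $m_i$. Hence every agent earns expected reward exactly zero.

\paragraph{The agent cannot find the subspace.}
Let $n_{u,i}$ count all pulls for user $u$ in $V_i$ over the horizon, and put $n_i:=\sum_un_{u,i}$. Let $\mathbb P_i$ be the law of the history given $i^*=i$. Let $\mathbb P_0$ be its law when the rewards are independent $\mc N(0,1)$ and the menus follow the same rule. Since $\sum_in_i=H$,
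\[
\frac1K\sum_i\mathbb P_0(n_i>4H/K)\le\frac14.
\]
Under $\mathbb P_i$, the reward given the past and the arm $x$ is $\mc N(0,1+v)$, where $v=x^\top C_ix\le\sigma^2$ if $x\in V_i$ and $v=0$ otherwise. We have $\KL(\mc N(0,1)\,\|\,\mc N(0,1+v))\le v^2/4$. The chain rule gives
\[
\frac1K\sum_i\KL(\mathbb P_0\,\|\,\mathbb P_i)\le\frac{H\sigma^4}{4K}\le\frac{bkU}{256N}\le\frac18.
\]
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$. Therefore $n_{i^*}\le4H/K$ with probability at least $1/2$.

\paragraph{The best arm is valuable.}
Condition on $i^*=i$. We have $\sigma^2I-\sigma^4\sum_hx_hx_h^\top\preceq C_i\preceq\sigma^2I$. Given the history, the expected reward of the best arm is thus
\[
\sqrt{\frac2{\pi(k-1)}}\sum_l\sqrt{f_{i,l}^\top C_if_{i,l}}\ \ge\ \sqrt{\frac2{\pi(k-1)}}\sum_l\frac{f_{i,l}^\top C_if_{i,l}}\sigma\ \ge\ \sqrt{\frac2{\pi(k-1)}}\;\sigma\,(k-1-\sigma^2n_{u,i}).
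\]
The last inequality holds on every sample path. Summed over all rounds, the last factor is $H(k-1)-\sigma^2Nn_i$, which is at least $H(k-1)/2$ when $n_i\le4H/K$. The left side is always nonnegative. So the regret, averaged over the prior, is at least
\[
\tfrac14\sqrt{2/\pi}\;\sigma\sqrt{k-1}\,H\ge0.19\,\sigma\sqrt{k-1}\,H.
\]

\paragraph{The norm constraint.}
By Markov's inequality, the event $\max_u\norm{w_u}>1$ has probability at most $Uk\sigma^2\le bkU/(8N)\le1/1600$. The regret is at most $2N\sum_u\norm{w_u}$. By Cauchy--Schwarz, this event contributes at most $2H\sigma\sqrt k/40\le0.08\,\sigma\sqrt{k-1}\,H$ to the average. Hence some instance with all $\norm{w_u}\le1$ has regret at least
\[
\frac1{10}\,\sigma\sqrt{k-1}\,H=\frac{(k-1)H}{10}\sqrt{\frac K{8N}}\ge\frac1{80}\sqrt{bkUH},
\]
where we used $k-1\ge k/2$ and $K\ge b/(2k)$.

\paragraph{Part (ii).}
Run Algorithm~\ref{alg:main} without audits or subspace draws, and with $\rho:=\sqrt{b(kU+br)/H}$. Obtain $\pi_t$ from Lemma~\ref{lem:design} with $E=\R^b$, $G=I$ and $\omega=1$. Then $\max_x\ip{x,e_t}^2\le2b\,\E_{x\sim\pi_t}\ip{x,e_t}^2$. The rounding argument, Lemma~\ref{lem:reg} and \eqref{eq:charge} all hold for adaptive contexts. As in the proof of Theorem~\ref{thm:main}, each level contributes $O(\rho H+b\log|\mc W|/\rho)=O(\Lambda\rho H)$. There are $O(\Lambda)$ levels, and $\rho H\le\sqrt{bkUH}+b\sqrt{rH}$. \qed

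\subsection{Proof of Corollary~\ref{cor:many}}

Stack the parameters as $w_u:=(B_1\theta^u,\dots,B_T\theta^u)\in\R^{Tb}$. These vectors lie in a common $r$-dimensional subspace. Place an arm for target $t$ in the $t$th group of coordinates, with zeros elsewhere, which preserves its reward. Then (A1) holds in dimension $Tb$ with $a=0$ and $k=r$. Property (A2) holds with $\mc C$ the product of $T$ unit balls. Apply Theorem~\ref{thm:main}, and note that $Tb\sqrt r\le(Tb)^{3/2}$. \qed

\section{Pseudocode}\label{app:code}

\begin{algorithm}[H]
\caption{One Target, Users in Any Order}\label{alg:main}
\KwIn{$k$, $U$, $H$, the set $\mc C$, and the source parameters $s_1,\dots,s_U$}
Normalize the $s_u$ and build $\mc D,\mc V,\mc W$ as in Appendix~\ref{app:round}\;
Set $N,\lambda,\beta,\epsilon_\ell,p_\ell,\omega_\ell,L$ as in Section~\ref{sec:main}\;
\tcc{Levels share no data. Each pull returns $Y=X+\mc N(0,1)$.}
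\For{$h\in[H]$}{
  Observe $u:=u_h$ and set $\mc A:=\mc A_h$\;
  \For{$\ell=1,\dots,L$}{
    \If{user $u$ has no block at level $\ell$, or its current block has $N$ rounds}{
      Open a block with $G^j:=\lambda I$ and $g^j\sim\mc N(0,\lambda I)$ for $j=1,2$\;
    }
    Add this round to the current block\;
    \tcc{Audit}
    \If{$x^\top(G^j)^{-1}x>\omega_\ell$ for some $x\in\mc A$ and $j\in\{1,2\}$}{
      Take the first such pair, pull $x$, add $xx^\top$ to $G^j$ and $Yx$ to $g^j$, and end the round\;
    }
    \tcc{Track the subspace}
    Compute $G_t$ and $\widehat F_t$, and draw $(D_t,V_t)$ from \eqref{eq:q}\;
    \tcc{Probe}
    Compute $\bar w_t$ from \eqref{eq:weights}\;
    Obtain $\pi_t$ from Lemma~\ref{lem:design} with $G_t$ and $E_t=V_t+\operatorname{span}(D_ts_u-\bar w_t)$\;
    With probability $p_\ell$, pull $x\sim\pi_t$, record it as a probe, and end the round\;
    \tcc{Eliminate}
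    $\mc A:=\{x\in\mc A:\ip{x,\bar w_t}\ge\max_{x'\in\mc A}\ip{x',\bar w_t}-2\epsilon_\ell\}$\;
  }
}
\end{algorithm}

\end{document}
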